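# List Decoding for Oblivious Arbitrarily Varying MACs: The Smallest List Size under a State Constraint Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the smallest list size of a two-user oblivious arbitrarily varying multiple access channel (AVMAC) with a state constraint is uncomputable. The setting is that of Zhang [Zha20]: finite alphabets, deterministic codes, vanishing average error, and a decoder that lists message pairs. Zhang gave upper and lower bounds on this list size and asked whether a finer notion of symmetrizability could close the gap.

We construct one deterministic channel, one list size $L$, one budget, and rational cost functions $g_0+2^{-N}g_1$ with the following property. The $L$-list-decoding capacity region is $\{(0,0)\}$ if a universal machine halts on input $N$, and it contains $[0,1]^2$ otherwise. Hence no single-letter formula with bounded auxiliary alphabets gives the region of every constrained AVMAC. Moreover, every computable upper or lower bound on the smallest list size is off by at least a fixed factor greater than one, on channels with arbitrarily large list sizes. The examples depend on the exact value of the jammer's budget, so formulas that exclude boundary values of the budget are not ruled out.

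## I. Introduction

In an *oblivious arbitrarily varying channel* (AVC) [BBT60], the state sequence is chosen by a jammer, customarily called James, who knows the code but not the message. His basic attack is to imitate a sender. If he can mix fake codewords into the output so that they look exactly like the true one, the channel is *symmetrizable* and the receiver has to settle for a list. A state constraint makes imitation costly, and the list size that is needed then depends on what James can afford.

With two senders, the competing message pairs form a bipartite graph. Cai [Cai16] used these graphs to determine the smallest list size of unconstrained AVMACs and left the constrained case open. Zhang [Zha20] attached costs to the graphs and gave two bounds, based on *strong* and *weak* symmetrizability. The first open question in that paper proposes to close the gap with a refined notion of symmetrizability, as was done for one sender in [ZJB20].

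We show that this cannot be done for all channels by any criterion that an algorithm can evaluate. Deciding whether a given list size supports a nonzero rate pair is at least as hard as the halting problem. This holds for a fixed deterministic channel with no input constraints and a single state constraint, in which only one rational parameter of the cost function varies.

The construction uses two features of the model. First, an attack along a graph needs *every* edge to be affordable, so the senders defeat it if at least one of several linear inequalities holds. Second, sufficiently different graphs cannot be mixed over time, so the senders can defeat each graph separately. Together these let us impose a conjunction of disjunctions of linear inequalities on random triples of codewords. We choose the inequalities so that a good codebook must contain the initial configuration of a machine, and the successor of every configuration that it contains.

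The margins in these inequalities shrink as the target error probability tends to zero. Our channels therefore sit on a boundary, where a slightly larger budget would let James win outright (Remark 10). Boundary cases are often excluded from capacity theorems for constrained AVCs, beginning with [CN88]. For list decoding over AVMACs, our result shows that every computable characterization has to exclude some cases.

## II. Problem formulation

An AVMAC $\mathcal A$ consists of finite alphabets $\mathcal X,\mathcal Y,\mathcal S,\mathcal Z$, a memoryless law $W(z|x,y,s)$, a cost function $g:\mathcal S\to\mathbb R_{\ge0}$ and a budget $\Lambda\ge\min g$. A state sequence is *feasible* if $\frac1n\sum_t g(\underline s(t))\le\Lambda$. We impose no input constraints. The channel is *rational* if $W$, $g$ and $\Lambda$ are rational; algorithms receive these numbers exactly. It is *deterministic* if $z=\chi(x,y,s)$ for a function $\chi$.

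A code of blocklength $n$ and list size $L$ has codewords $\underline x_m\in\mathcal X^n$ for $m\in[M_1]$ and $\underline y_w\in\mathcal Y^n$ for $w\in[M_2]$. Its decoder maps each output to at most $L$ message pairs. The messages are independent and uniform. The error probability $P_e$ is the maximum, over feasible state sequences, of the probability that the transmitted pair is not listed.

A sequence of codes with $n\to\infty$ has rate at least $(R_1,R_2)$ if $\liminf\frac1n\log M_i\ge R_i$ for $i=1,2$. The region $\mathcal C_L(\mathcal A)$ consists of the nonnegative pairs for which such a sequence exists with $P_e\to0$. The *smallest list size* is
$$L_{\min}(\mathcal A)=\min\{L:\mathcal C_L(\mathcal A)\neq\{(0,0)\}\}.$$
For our channels, asking instead for a nonempty interior gives the same number. The *error floor* $\varepsilon_L(\mathcal A)$ is the infimum of $\limsup P_e$ over code sequences of list size $L$ and rate at least $(1,1)$.

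## III. Organization of the paper

Sec. IV reviews earlier work and Sec. V states the results. Notation and tools are collected in Sec. VI and Sec. VII. Sec. VIII turns a machine into finitely many tests on triples of words. Sec. IX turns the tests into a channel and proves the coding theorems. Sec. X lists open questions.

## IV. Prior work

### A. Arbitrarily varying channels

For one sender, Csiszár and Narayan [CN88] found the capacity under constraints, apart from the case where the budget equals the critical cost of symmetrization. Hughes [Hug97] treated unconstrained list decoding. Sarwate and Gastpar [SG12] introduced the strong and weak bounds under a state constraint. Zhang, Jaggi and Budkuley [ZJB20] replaced them by CP-symmetrizability.

For two senders, unique decoding was studied by Ahlswede and Cai [AC99], and under constraints by Pereg and Steinberg [PS19]. Nitinawarat [Nit13] bounded the unconstrained list size and Cai [Cai16] determined it. The closest work is [Zha20]. We use its model, but our proofs rely on none of these coding theorems.

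### B. Uncomputability

Uncomputability is known for the capacity of channels with memory [EP18] and for network coding [Li23a]. Recent preprints treat quantum capacity [UQC26] and Gaussian networks [UGN27]. Boche, Schaefer and Poor [BSP20] showed that symmetrizability of an AVC cannot be decided when its transition probabilities are given as computable reals. For rational data that question is a linear program, whereas our instances are rational. We know of no earlier undecidability result for the list-decoding capacity region of rational AVMACs.

Several of our ingredients are borrowed. Simulating machines by piecewise affine maps is standard [KCG94]. Encoding computation in density constraints is in the spirit of work on graph limits [HN11], [CKM18]. Our decoder checks approximate independence as in [CN88], [Hug97], and sending a short key along with the message goes back to [Ahl78]. The new steps are the system of tests in Sec. VIII and its exact realization by a channel in Sec. IX.

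## V. Main results

Fix a counter machine $\mathsf M$ (see Sec. VII). Let $T(N)\in\{0,1,\dots,\infty\}$ be the number of steps it makes on input $N\ge0$.

**Theorem 1 (Smallest list size).** *There is an integer $D\ge2$, depending only on $\mathsf M$, with the following property. For every $k\ge1$ there are a deterministic finite channel, an integer $\Lambda$, and integer-valued functions $g_0,g_1$ on its state alphabet, with $g_0+\theta g_1\ge0$ for $\theta\in[0,1]$, such that the AVMAC $\mathcal A_N$ with cost $g_0+2^{-N}g_1$ and budget $\Lambda$ satisfies*
$$L_{\min}(\mathcal A_N)=\begin{cases}kD,&T(N)<\infty,\\ k(D-1),&T(N)=\infty.\end{cases}$$
*In both cases, $\mathcal C_L(\mathcal A_N)\supseteq[0,1]^2$ for every $L\ge L_{\min}(\mathcal A_N)$.*

The converse in [Zha20] is stated with an asymptotic error probability of at least $1/L^2$. No comparable bound holds throughout the range where the region is trivial.

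**Theorem 2 (Error floor).** *For the channels of Theorem 1 there is a constant $A_0$, independent of $N$, such that if $T(N)<\infty$ and $k(D-1)\le L<kD$, then*
$$0<\varepsilon_L(\mathcal A_N)\le A_0\,2^{-T(N)/3}.$$

**Corollary 3.** *There are a deterministic finite channel, a budget and a list size $L$ for which the following hold as the rational cost function $g$ varies.*

1. *No algorithm distinguishes $\mathcal C_L=\{(0,0)\}$ from $\mathcal C_L\supseteq[0,1]^2$. The set of $g$ with $\mathcal C_L\ne\{(0,0)\}$ is not even recursively enumerable.*
2. *No first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ in the variables $g,R_1,R_2$ describes $\mathcal C_L$ for all rational $g$.*
3. *No computable positive rational function of $g$ bounds $\varepsilon_L$ from below whenever $\mathcal C_L=\{(0,0)\}$.*

**Corollary 4.** *There is $\delta_0>0$ with the following property. Let $\underline L\le L_{\min}\le\overline L$ be computable bounds valid for all rational AVMACs. Then each of the inequalities*
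$$\overline L\ge(1+\delta_0)L_{\min},\qquad L_{\min}\ge(1+\delta_0)\underline L$$
*holds for channels with arbitrarily large finite $L_{\min}$.*

Part 2 of Corollary 3 covers all expressions built from mutual informations, polynomial conditions, optimizations, unions and closures, with auxiliary alphabets bounded in terms of $L$ and the channel alphabets. Part 1 also excludes positivity criteria that ask for a time-sharing variable of some finite size satisfying effectively given polynomial conditions, since each size can be checked by Tarski's algorithm. We do not address the broader class of formulas in [Li23b], which alternate quantifiers over unbounded auxiliaries.

## VI. Notation

We write $[n]=\{1,\dots,n\}$, $u^+=\max\{u,0\}$ and $\mathbb 1$ for an indicator. Logarithms are binary. Channel sequences are underlined, and $\underline x(t)$ is the entry of $\underline x$ at time $t$. Along a sequence of distributions, "w.h.p." means with probability tending to one.

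## VII. Preliminaries

**Counter machines.** A counter machine has finitely many control states and finitely many counters with values in $\{0,1,\dots\}$. Each control state does one of three things:

- it halts;
- it increments a counter and moves to a prescribed state;
- it tests a counter, moving to one state if the counter is zero, and otherwise decrementing it and moving to another.

The machine starts in state 1, with $N$ in the first counter and zero in the others. Every recursively enumerable set is the halting set of such a machine [Min67].

**Definable sets.** By Wilkie's theorem [Wil96], every subset of $\mathbb R$ that is first-order definable over $(\mathbb R,+,\cdot,<,\exp)$, with real parameters, is a finite union of points and intervals.

**Information.** If $\mathbf v_1,\dots,\mathbf v_K$ are conditionally independent given $\mathbf a$, and $\mathbf s$ takes values in $\mathcal S$, then the chain rule gives
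$$\sum_i I(\mathbf v_i;\mathbf s\mid\mathbf a)\le I(\mathbf v_1,\dots,\mathbf v_K;\mathbf s\mid\mathbf a)\le\log|\mathcal S|.\tag{1}$$

**Sparse sets of triples.**

**Lemma 5.** *Let $\zeta>0$ and $\mathcal F\subseteq[K]^3$ with $|\mathcal F|\le\zeta^3K^3$. There are subsets $\mathcal N$, $\mathcal N(\kappa_0)$, $\mathcal N(\kappa_0,\kappa_1)$ of $[K]$, each of size at most $\zeta K$, such that every $(\kappa_0,\kappa_1,\kappa_2)\in\mathcal F$ satisfies $\kappa_0\in\mathcal N$, $\kappa_1\in\mathcal N(\kappa_0)$ or $\kappa_2\in\mathcal N(\kappa_0,\kappa_1)$.*

*Proof.* Let $\mathcal N$ consist of those $\kappa_0$ with more than $\zeta^2K^2$ extensions in $\mathcal F$. For $\kappa_0\notin\mathcal N$, let $\mathcal N(\kappa_0)$ consist of those $\kappa_1$ for which $(\kappa_0,\kappa_1)$ has more than $\zeta K$ extensions. For the remaining pairs, let $\mathcal N(\kappa_0,\kappa_1)$ be the set of extensions. All other sets are empty. The size bounds follow by counting. ∎

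## VIII. Testing a codebook for an infinite computation

Throughout, $\theta=2^{-N}$ and $T=T(N)$.

### A. Encoding the machine

Let $\mathsf M$ have control states $1,\dots,F$ and $d-2$ counters. If after $i$ steps it is in state $j$ with counter values $v_1,\dots,v_{d-2}$, put
$$\omega^{(i)}=\big(2^{-i-2},\,j/F,\,2^{-v_1},\dots,2^{-v_{d-2}}\big)\in[0,1]^d.$$
Thus $\omega^{(0)}=(1/4,1/F,\theta,1,\dots,1)$.

Each branch of each instruction defines a rational polytope of pairs $(\omega,\omega')\in[0,1]^{2d}$. We require $\omega'_1=\omega_1/2$ and prescribe both control coordinates. The affected counter coordinate $u$ satisfies $u'=u/2$ for an increment, $u=u'=1$ for a zero branch, and $u\le1/2$, $u'=2u$ for a decrement. The other coordinates are unchanged.

Let $\Gamma$ be the union of these polytopes. For finite $i\le T$,
$$\{\omega':(\omega^{(i)},\omega')\in\Gamma\}=\begin{cases}\{\omega^{(i+1)}\},&i<T,\\ \emptyset,&i=T.\end{cases}\tag{2}$$

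Let $\Omega_\theta$ be the set of $(\alpha,\beta,\omega,\omega')\in[0,1]^{2+2d}$ such that
$$\big(\alpha=0\ \text{ or }\ \omega=\omega^{(0)}\big)\quad\text{and}\quad\big(\beta=0\ \text{ or }\ (\omega,\omega')\in\Gamma\big).\tag{3}$$
This condition is built from non-strict affine inequalities using "and" and "or". We write it as a conjunction of *clauses*, each a disjunction of inequalities $\ell\ge0$. After clearing denominators, each $\ell$ has integer coefficients and a constant term in $\mathbb Z+\theta\mathbb Z$. Nothing else depends on $N$.

### B. The tests

Let $\Xi=\{0,1\}^{d+5}$. We identify a word $\xi\in\Xi^n$ with a tuple of subsets
$$U,\ V,\ E,\ O,\ P,\ Q^1,\dots,Q^d\ \subseteq[n],$$
and abbreviate $Q=Q^1$. In a triple $(\xi_0,\xi_1,\xi_2)$, a subscript indicates the word to which a set belongs.

If $U_0\ne\emptyset$, let $\nu$ be the uniform distribution on $U_0$ and put $\omega(\xi)=(\nu(Q^1),\dots,\nu(Q^d))$. The *profile* of the triple is
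$$\pi=\big(\nu(O_1),\ \nu(Q_1\cap P_2),\ \omega(\xi_1),\ \omega(\xi_2)\big).$$

Informally, $U_0$ is a window in which each of the other two words displays a configuration. The set $O$ flags the initial configuration, $P$ is the address of the displayed configuration, and $Q$ is the address of its successor. The size of $E_0$ is a tolerance. The sets $V$ let James inspect the windows without knowing which one is used.

Define two functions on $\Xi$, both with values in $[-2,1]$:
$$\psi'(\xi(t))=1-2\cdot\mathbb 1\{t\in O\},\qquad \psi''(\xi(t))=\mathbb 1\{t\in Q\}-2\cdot\mathbb 1\{t\in P\}.$$

A *test* assigns one or more *scores* to a triple and a *challenge* $a\in[0,1]^n$. The triple *passes* if some score is strictly positive. The tests are as follows.

- **(T1)** One score: $|U_0|-|E_1|$.
- **(T2)** Two scores: $|E_0|-2|E_1|$ and $|E_1|-2|E_0|$.
- **(T3)** One score: $|E_0|+\sum_{t\in V_1}a(t)-\sum_{t\in U_0}a(t)$.
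- **(T4)** For each $\psi\in\{\psi',\psi''\}$, a test with one score: $|E_0|-\sum_{t\in V_1}a(t)\psi(\xi_2(t))$.
- **(T5)** For each clause, a test with a score $|E_0|+|U_0|\,\ell(\pi)$ for each $\ell$ in the clause. The second term is zero if $U_0=\emptyset$.

Number the tests $c=1,\dots,C$, starting with (T1). Append identically zero scores so that every test has $J$ scores. Score $r$ of test $c$ then has the form
$$\sum_{t=1}^n\phi_{c,r}\big(a(t),\xi_0(t),\xi_1(t),\xi_2(t)\big),\tag{4}$$
where $\phi_{c,r}$ is affine in $a(t)$. For binary $a(t)$, it is an integer-valued function plus $\theta$ times another, and neither function depends on $N$.

### C. Passing the tests

**Proposition 6.** *For every $\epsilon>0$ there are $n_0$, $\gamma\in(0,1)$ and a distribution $\mu$ on $\Xi^{n_0}$ with the following property. For every test and every $a\in[0,1]^{n_0}$, three independent words from $\mu$ have some score at least $\gamma n_0$ with probability at least $1-\epsilon-2^{1-T}$. Here $2^{-\infty}=0$.*

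*Proof.* Fix an integer $p\ge2/\epsilon$ and let $\delta=3^{-p}$. We choose $n_1\ge p$ large, and then a large multiple $n_2\ge n_1$ of $3^p$. Split $n_0=n_1n_2$ positions into $n_1$ blocks, each identified with $[n_2]$. A word is generated by the following independent choices.

- $U$ is a uniformly random block.
- $E$ consists of the first $3^{-i}n_2$ positions, with $i$ uniform in $[p]$. Thus $|E|\ge\delta n_2$.
- $V$ contains each position independently with probability $p/n_1$.
- Each block independently receives an integer $\tau\ge0$ with $\Pr[\tau=i]=2^{-i-1}$.

Inside a block, $O$ is the whole block if $\tau=0$ and is empty otherwise, and
$$P=\{t:2^{-\tau-1}<t/n_2\le2^{-\tau}\},\qquad Q=\{t:2^{-\tau-2}<t/n_2\le2^{-\tau-1}\}.$$
For $j\ge2$, take $Q^j=\{t:t/n_2\le\omega^{(\tau)}_j\}$ if $\tau\le T$, and $Q^j=\emptyset$ otherwise.

If $2^{-i-1}<t/n_2\le2^{-i}$, then $\Pr[t\in P]=2^{-i-1}$ and $\Pr[t\in Q]\le2^{-i}$. Also $\Pr[t\in O]=1/2$. Hence $\psi'(\xi(t))$ and $\psi''(\xi(t))$ have nonpositive mean at every position.

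We show that each test has a score of at least $\delta n_2/2$ with the required probability. This gives the proposition with $\gamma=\delta/(2n_1)$.

*(T1) and (T2).* The score of (T1) is always at least $2n_2/3$. One score of (T2) is at least $\delta n_2$ unless $|E_0|=|E_1|$, which has probability $1/p$.

*(T3).* Let $A=\sum_ta(t)$. By Markov's inequality, $\sum_{t\in U_0}a(t)\le pA/n_1$ except with probability at most $1/p$. The sum over $V_1$ has mean $pA/n_1$ and variance at most $pn_2$. By Chebyshev's inequality, it is at least $pA/n_1-\delta n_2/2$ except with probability at most $4p/(\delta^2n_2)$. This is at most $\epsilon/2$ for large $n_2$.

*(T4).* The sum in the score has nonpositive mean, and its contributions from different blocks are independent. A block $I$ contributes at most $2|V_1\cap I|$ in absolute value, so its contribution has second moment at most $8(pn_2/n_1)^2$. The sum therefore exceeds $\delta n_2/2$ with probability at most $32p^2/(\delta^2n_1)$. This is at most $\epsilon$ for large $n_1$.

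*(T5).* Let $\tau_1,\tau_2$ be the integers of $\xi_1,\xi_2$ in the block $U_0$. Except with probability at most $2^{1-T}$, both are less than $T$. In that case $\pi$ is within $1/n_2$, in every coordinate, of the point
$$\big(\mathbb 1\{\tau_1=0\},\ 2^{-\tau_1-2}\,\mathbb 1\{\tau_2=\tau_1+1\},\ \omega^{(\tau_1)},\ \omega^{(\tau_2)}\big)\in\Omega_\theta.$$
Every clause thus contains an $\ell$ with $n_2\ell(\pi)\ge-c_0$, where $c_0$ depends only on $\mathsf M$. The corresponding score is at least $\delta n_2-c_0$, which is at least $\delta n_2/2$ for large $n_2$. ∎

### D. Failing the tests

**Proposition 7.** *If $T<\infty$, there is $\epsilon_0>0$ with the following property. For every $n$ and every distribution $\mu$ on $\Xi^n$, there are a test and a challenge $a\in\{0,1\}^n$ that three independent words from $\mu$ fail with probability at least $\epsilon_0$.*

*Proof.* Suppose not. Then there is a sequence of distributions, of arbitrary lengths, along which the failure probability tends to zero uniformly over tests and binary challenges. All limits below are taken along this sequence. By (T1), $U_0\neq\emptyset$ w.h.p.

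*Step 1: the tolerance is negligible.* Fix integers $1\le h<p$ and draw $p$ independent words. W.h.p. every ordered pair of them passes (T1) and (T2). In decreasing order, each size $|E_i|$ is then more than twice the next, and $|U_i|>|E_j|$ for $i\ne j$. So every word, except the $h$ with the largest sets $E$, has $|E_i|<2^{-h}|U_i|$. By symmetry,
$$\Pr\big[|E_0|\ge2^{-h}|U_0|\big]\le h/p+o(1).$$
Since $p$ and $h$ are arbitrary, $|E_0|/|U_0|\to0$ in probability.

*Step 2: column averages inside the window.* For $\psi\in\{\psi',\psi''\}$, put $\bar\psi(t)=\mathbb E\,\psi(\xi(t))$. We claim that
$$\int\bar\psi^{\,+}\,d\nu\to0\quad\text{in probability over }\xi_0.\tag{5}$$

Fix $\delta\in(0,1)$, let $A=\{t:\bar\psi(t)>\delta\}$, and use the challenge $a=\mathbb 1_A$. Condition on $\xi_0,\xi_1$ and put $v=|A\cap V_1|$. The sum $\sum_{t\in A\cap V_1}\psi(\xi_2(t))$ is at most $v$ and has mean at least $\delta v$. It is therefore at least $\delta v/2$ with probability at least $\delta/2$.

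So whenever $v\ge2|E_0|/\delta$, test (T4) fails with conditional probability at least $\delta/2$. It follows that $v<2|E_0|/\delta$ w.h.p. By (T3), w.h.p.
$$|A\cap U_0|<|E_0|+v<(1+2/\delta)|E_0|.$$
Step 1 now gives $\nu(A)\to0$ in probability. Since $\int\bar\psi^{\,+}d\nu\le\delta+\nu(A)$ and $\delta$ is arbitrary, (5) follows.

*Step 3: a limit.* Consider four functions of $\xi_0$: the ratio $|E_0|/|U_0|$, the two integrals in (5), and the conditional probability that some test (T5) fails. All four tend to zero in probability. We can therefore fix one word $\xi_0$ for each distribution far enough along the sequence, with $U_0\ne\emptyset$, so that all four tend to zero. From now on only $\xi_1,\xi_2$ are random.

Pass to a subsequence on which $\pi$ converges in distribution to a random point $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\omega,\boldsymbol\omega')$ of the cube. The vectors $\boldsymbol\omega$ and $\boldsymbol\omega'$ have the same law. Passing all tests (T5) means that
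$$\min_{\text{clauses}}\ \max_{\ell\text{ in the clause}}\ell(\pi)>-|E_0|/|U_0|.$$
The left side is continuous in $\pi$, so the limit lies in $\Omega_\theta$ almost surely.

By (5),
$$\mathbb E\,\nu(O_1)=\tfrac12-\tfrac12\int\bar\psi'\,d\nu\ge\tfrac12-o(1).$$
Hence $\Pr[\boldsymbol\alpha>0]>0$. By (3), $\omega^{(0)}$ is an atom of $\boldsymbol\omega$.

*Step 4: successors.* For a continuous $\varphi:[0,1]^d\to[0,1]$, let $f(t)=\mathbb E[\varphi(\omega(\xi))\,\mathbb 1\{t\in Q\}]$. Then
$$0\le f(t)\le\Pr[t\in Q]\le2\Pr[t\in P]+\bar\psi''(t)^+.$$
Using the independence of $\xi_1$ and $\xi_2$, then (5), and then the Cauchy–Schwarz inequality, we get
$$\mathbb E\big[\varphi(\omega(\xi_1))\,\nu(Q_1\cap P_2)\big]=\int f(t)\Pr[t\in P]\,d\nu(t)\ge\frac12\int f^2d\nu-o(1)\ge\frac12\Big(\int f\,d\nu\Big)^2-o(1).$$
Here $\int f\,d\nu=\mathbb E[\varphi(\omega(\xi))\,\nu(Q)]$, and $\nu(Q)$ is the first coordinate of $\omega(\xi)$. In the limit,
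$$\mathbb E[\varphi(\boldsymbol\omega)\,\boldsymbol\beta]\ge\tfrac12\big(\mathbb E[\varphi(\boldsymbol\omega)\,\boldsymbol\omega_1]\big)^2.\tag{6}$$
By bounded convergence, (6) also holds when $\varphi$ is the indicator of a point.

Suppose that $\omega^{(i)}$ is an atom of $\boldsymbol\omega$. Its first coordinate is positive, so (6) gives $\Pr[\boldsymbol\omega=\omega^{(i)},\,\boldsymbol\beta>0]>0$. By (2) and (3), we have $i<T$, and $\omega^{(i+1)}$ is an atom of $\boldsymbol\omega'$, hence of $\boldsymbol\omega$. By induction $i<T$ for every $i$, a contradiction. ∎

## IX. List decoding over the constructed AVMAC

### A. Model

Each test $c$ is assigned $J+3$ *slots*, numbered $0,\dots,J+2$, with weights
$$D_{c,0}=J+2+2C-c,\qquad D_{c,1}=J+1+c,\qquad D_{c,2}=J+1,\qquad D_{c,r+2}=r\quad(r\in[J]).$$
The weights of one test are distinct, and the set of weights determines $c$. Their sum $D$ does not depend on $c$. Put
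$$B=kD,\qquad q=4B+4,\qquad b=2^{24B},\qquad\mathcal X=\mathcal Y=\Xi\times[q]\times[b].$$
The three components of a letter are its *content*, *tag* and *data symbol*. There are two kinds of states, whose outputs lie in disjoint alphabets. Each state has an *excess cost* $\tilde g$.

**Forest states.** Such a state consists of:

- a test $c$, a bit $a$, and an *open slot* $i$;
- a *centre* $x_j\in\mathcal X$ for each slot $j\ne i$;
- a *leaf set* $Y_j\subseteq\mathcal Y$ for each slot, with $|Y_j|\le kD_{c,j}$ for $j\ne i$ and $|Y_i|\le kD_{c,i}-1$.

On input $(x,y)$, the channel makes $x$ the centre of slot $i$ and adds $y$ to $Y_i$. It outputs $c$, $a$, and the centre and leaf set of every slot. It does not output $i$.

The excess cost is zero if $i\le2$. If $i=r+2$, it is $\phi_{c,r}$ evaluated at $a$ and the contents of $x_0,x_1,x_2$.

**Guessing states.** Such a state is a pair $(X',y')$ with $X'\subseteq\mathcal X$, $|X'|\le B-1$ and $y'\in\mathcal Y$. The output is $(X'\cup\{x\},y)$ if $y=y'$, and $(\{x\},y)$ otherwise. The excess cost is zero.

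Let $\Lambda\ge1$ be an integer bounding every $|\phi_{c,r}|$ for all $\theta\in[0,1]$, and set $g=\Lambda+\tilde g$. This cost has the form required in Theorem 1. A state sequence is feasible exactly when its total excess cost is at most zero.

Every state contains at most $B$ letters of each user. The output always contains both input letters, and all its other letters come from the state.

### B. Codebook construction

Fix $\epsilon>0$ and take $n_0,\gamma,\mu$ from Proposition 6. Put
$$\zeta=(2\epsilon+2^{1-T})^{1/3},\qquad\rho=\gamma/(8\Lambda).$$
Let $\eta>0$ be given by Lemma 9 below for this $\rho$; that lemma concerns only the channel. Choose $K$ and words $\xi^1,\dots,\xi^K\in\Xi^{n_0}$ whose empirical distribution is within total variation $\epsilon/3$ of $\mu$, with $K$ so large that
$$\frac{8B}K+\frac{2\log|\mathcal S|}{\eta K}\le\epsilon.\tag{7}$$

Let $n$ be a multiple of $n_0q^{2K}$ with $2^n\ge K$. Each user has message set $[K]\times[2^n]$. The first component of a message $m$ is its *key* $\kappa(m)$.

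Choose data words $\lambda_m\in[b]^n$, any two of which agree in at most $n/(8B)$ positions. This can be done greedily. Each chosen word excludes at most $2^nb^{\,n-n/(8B)}=b^n/4^n$ words, and $4^n\ge K2^n$.

Index the times by
$$t=(t_0,\sigma,\sigma',l)\in[n_0]\times[q]^K\times[q]^K\times[n/(n_0q^{2K})].$$
The codewords are
$$\underline x_m(t)=\big(\xi^{\kappa(m)}(t_0),\ \sigma(\kappa(m)),\ \lambda_m(t)\big),\qquad \underline y_w(t)=\big(0,\ \sigma'(\kappa(w)),\ \lambda_w(t)\big).$$

A message $m$ of either user is *planted* in $\underline s$ if, at $n/2$ or more times $t$, the state $\underline s(t)$ contains a letter of that user with data symbol $\lambda_m(t)$. Let $G_1(\underline s),G_2(\underline s)\subseteq[K]$ be the keys of the planted messages of the two users.

**Lemma 8.** *Each user has fewer than $4B$ messages planted in $\underline s$. If $(m,w,\underline s)$ and $(m',w',\underline s')$ produce the same output, then $m'$ equals $m$ or is planted in $\underline s$, and likewise for $w'$.*

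*Proof.* We use the usual Johnson-type count. Suppose that $4B$ messages are planted, and let $j_t$ of them match a symbol of the state at time $t$. At least $j_t-B$ pairs of them agree at that time. In total there are at least $2Bn-Bn=Bn$ agreements. But there are at most $\binom{4B}2\frac n{8B}<Bn$.

For the second claim, $\underline x_{m'}(t)$ occurs in the output, so it equals $\underline x_m(t)$ or occurs in $\underline s(t)$. If $m'\ne m$, the first alternative holds at no more than $n/(8B)$ times. The argument for $w'$ is the same. ∎

### C. Decoding rules

Given $\underline s$, let $a(t)$ be the bit of $\underline s(t)$, taken to be zero for a guessing state. This sequence can also be read from the output. Call a triple of keys *weak* for test $c$ if
$$\sum_t\phi_{c,r}\big(a(t),\xi^{\kappa_0}(t_0),\xi^{\kappa_1}(t_0),\xi^{\kappa_2}(t_0)\big)<\gamma n\qquad\text{for all }r\in[J].\tag{8}$$

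Let $\bar a(t_0)$ be the average of $a(t)$ over the times with first component $t_0$. Since $\phi_{c,r}$ is affine in its first argument, the sum in (8) is $n/n_0$ times the score under the challenge $\bar a$. By Proposition 6 and the choice of the words $\xi^\kappa$, at most a fraction $\zeta^3$ of all key triples are weak for $c$.

Apply the construction of Lemma 5 to the weak triples, obtaining sets $\mathcal N_c$, $\mathcal N_c(\kappa_0)$ and $\mathcal N_c(\kappa_0,\kappa_1)$. These sets depend on $\underline s$ only through the bits $a(t)$.

On receiving $\underline z$, the decoder lists $(m,w)$ if there is a *witness* $\underline s$ that produces $\underline z$ from $(\underline x_m,\underline y_w)$ and satisfies the following conditions, where $G_i=G_i(\underline s)$.

- **(D1)** We have $\kappa(m)\notin G_1$ and $\kappa(w)\notin G_2$. Moreover, for a uniformly random time $t=(t_0,\sigma,\sigma',l)$,
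$$H\big(\sigma(\kappa(m)),\sigma'(\kappa(w))\ \big|\ \underline s(t),\,t_0,\,\sigma|_{G_1},\,\sigma'|_{G_2}\big)\ge2\log q-\eta.$$
- **(D2)** The key $\kappa(m)$ lies in none of the sets $\mathcal N_c$, $\mathcal N_c(\kappa_0)$, $\mathcal N_c(\kappa_0,\kappa_1)$ with $c\in[C]$ and $\kappa_0,\kappa_1\in G_1$.
- **(D3)** We have $\sum_t\tilde g(\underline s(t))\le\gamma n/2$.

### D. Unambiguity of decoding

James may vary the test and the open slot over time. We show that he cannot use this freedom to create a long list.

Let $\mathcal H$ be a bipartite graph with no isolated vertices, whose edge set $\mathcal E$ satisfies $B-k<|\mathcal E|\le B+1$. An *$\eta$-ambiguity of shape $\mathcal H$* is a joint distribution of a letter $\mathbf x_v$ for each vertex, a state $\mathbf s_f$ for each edge, and an output $\mathbf z$, such that for every edge $f=(u,v)$:

1. $\mathbf z=\chi(\mathbf x_u,\mathbf x_v,\mathbf s_f)$;
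2. the pair of tags of $u$ and $v$ has conditional entropy at least $2\log q-\eta$, given $\mathbf s_f$, the contents of all vertices, and the tags of all other vertices.

Say that $\mathcal H$ *fits* test $c$ if its left vertices can be enumerated as $u_0,\dots,u_{J+2}$ with $\lceil\deg(u_j)/k\rceil=D_{c,j}$ for all $j$. In that case $c$ and the enumeration are unique, and $|\mathcal E|\le B$.

When $\mathcal H$ fits $c$, the state of an edge at $u_i$ is called *faithful* if it is a forest state with test $c$ and open slot $i$, and for each $j\ne i$ its centre $x_j$ has the same content and tag as $\mathbf x_{u_j}$.

**Lemma 9.** *For every $\rho>0$ there is $\eta>0$ such that, in every $\eta$-ambiguity, the graph fits a test and all states are faithful with probability at least $1-\rho$.*

*Proof.* There are finitely many graphs. For each of them, the distributions satisfying condition 1 form a compact set, on which conditional entropy is continuous. It therefore suffices to take $\eta=0$ and prove that the graph fits a test and all states are faithful with probability one.

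An *outcome* will mean a point of positive probability. Given an outcome and an edge $f$, choose two distinct tags that occur neither in $\mathbf s_f$ nor on any vertex. At most $4B+2$ tags are excluded, so this is possible. By condition 2, there is an outcome with these tags on the ends of $f$, and with the same $\mathbf s_f$, the same contents and the same other tags. We call the passage to such an outcome *refreshing* $f$.

*No guessing state occurs.* If $\mathbf s_f$ were a guessing state, refresh $f=(u,v)$. The guess is now wrong, so the output is $(\{\mathbf x_u\},\mathbf x_v)$. By condition 1, every other edge carries these same two letters. But there is another edge, and it has a vertex outside $f$, whose tag differs from both new tags. This is a contradiction.

*The graph fits a test.* Call a vertex *clean* if its tag is on no other vertex and occurs exactly once in $\mathbf z$. Here we count occurrences among the centres and in each leaf set separately.

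Refreshing $f$ makes both its ends clean. It also keeps any other clean vertex clean. Indeed, the tag of such a vertex occurs at most once in $\mathbf s_f$ and differs from the new tags, and by condition 1 it still occurs in the output.

Start from any outcome $o_0$ and refresh all edges in any order, obtaining $o_1,\dots,o_{|\mathcal E|}$. In the last outcome every vertex is clean. Let $c$ be the test shown in its output. The left vertices are the centres of distinct slots $\iota(u)$. By condition 1, the neighbours of $u$ give distinct members of the leaf set of slot $\iota(u)$. Thus
$$\deg(u)\le kD_{c,\iota(u)}.$$

The slots have room for $B$ leaves in total, and the unused room $B-|\mathcal E|$ is less than $k$. So every slot is used, and $\lceil\deg(u)/k\rceil=D_{c,\iota(u)}$ for every $u$. Hence $\mathcal H$ fits $c$. Moreover, the last outcome is *aligned*: its output shows test $c$, and for every $j$ the centre of slot $j$ has the content and tag of $\mathbf x_{u_j}$.

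*All states are faithful.* Suppose that $o_l$ is aligned and arose by refreshing an edge $f$ at $u_i$. The new tag of $u_i$ does not occur in $\mathbf s_f$, yet it appears at the centre of slot $i$. So the open slot of $\mathbf s_f$ is $i$, and $\mathbf s_f$ is faithful in $o_l$.

Faithfulness of $\mathbf s_f$ involves only variables that refreshing $f$ preserves. Thus $\mathbf s_f$ is faithful in $o_{l-1}$, and by condition 1, $o_{l-1}$ is aligned. By backward induction, the first refreshed edge has a faithful state in $o_0$. Both $o_0$ and that edge were arbitrary. ∎

### E. Achievability

*List size.* Suppose that $B-k+1$ pairs are listed for some output. They form a bipartite graph $\mathcal H$, with a witness $\underline s_f$ for each edge $f$. Evaluate the codewords, witnesses and output at a uniformly random time.

By Lemma 8, every vertex outside $f$ is planted in $\underline s_f$. Its tag is therefore a function of the conditioning variables in (D1). All contents are functions of $t_0$. Thus (D1) implies that we have an $\eta$-ambiguity. By Lemma 9, $\mathcal H$ fits a test $c$, with left vertices $u_0,\dots,u_{J+2}$, and the witnesses are faithful at all but $\rho n$ times.

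All witnesses have the same bits $a(t)$, and hence the same sets in (D2). Applying (D2) to an edge at each of $u_0,u_1,u_2$ gives
$$\kappa(u_0)\notin\mathcal N_c,\qquad\kappa(u_1)\notin\mathcal N_c(\kappa(u_0)),\qquad\kappa(u_2)\notin\mathcal N_c(\kappa(u_0),\kappa(u_1)).$$
So this key triple is not weak, and the sum in (8) is at least $\gamma n$ for some $r$. For an edge $f$ at $u_{r+2}$, faithfulness gives
$$\sum_t\tilde g(\underline s_f(t))\ge\gamma n-2\Lambda\rho n=\tfrac34\gamma n.$$
This contradicts (D3). The list therefore never has more than $B-k=k(D-1)$ pairs.

*Error probability.* Fix a feasible $\underline s$. We bound the probability that it is not a witness for the transmitted pair. Condition (D3) holds. The sets $G_1,G_2$ and the sets in (D2) are now fixed, while the two transmitted keys are independent and uniform.

The probability that $\kappa(m)\in G_1$ or $\kappa(w)\in G_2$ is at most $8B/K$. Let $\mathbf a=(t_0,\sigma|_{G_1},\sigma'|_{G_2})$. For $\kappa\notin G_1$ and $\kappa'\notin G_2$, the entropy in (D1) falls short of $2\log q$ by
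$$I\big(\sigma(\kappa);\underline s(t)\mid\mathbf a\big)+I\big(\sigma'(\kappa');\underline s(t)\mid\mathbf a,\sigma(\kappa)\big).$$
By (1), these quantities sum to at most $2K\log|\mathcal S|$ over all such pairs. Markov's inequality and (7) show that (D1) fails with probability at most $\epsilon$.

Condition (D2) involves at most $C(1+4B+16B^2)\le21CB^2$ sets, each of size at most $\zeta K$. Therefore
$$P_e\le\epsilon+21CB^2\big(2\epsilon+2^{1-T}\big)^{1/3}.\tag{9}$$

These codes have rate at least $(1,1)$ and exist for arbitrarily large $n$. Let $\epsilon\to0$. If $T=\infty$, we obtain $\mathcal C_{k(D-1)}\supseteq[0,1]^2$. If $T<\infty$, we obtain the upper bound of Theorem 2 with $A_0=27CB^2$.

*List size $B$.* Use the same codebooks, but check only (D1). The error probability is at most $\epsilon$ for every state sequence, feasible or not. Any $B+1$ listed pairs would give an $\eta$-ambiguity whose graph fits no test, contrary to Lemma 9. Hence $\mathcal C_{kD}\supseteq[0,1]^2$ for every $N$.

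### F. Converse

Consider any code of list size $L$. Suppose that we have $h>L$ random message pairs and $h$ random state sequences, such that each pair is uniform and independent of its own state sequence. Let $\mathcal G$ be an event on which the pairs are distinct, all the state sequences are feasible, and all $h$ outputs coincide. Then
$$P_e\ge\Pr[\mathcal G]/h.\tag{10}$$
Indeed, on $\mathcal G$ some pair is missed under a feasible state sequence, and for each pair this has probability at most $P_e$.

*User two needs many messages.* Let $L<B$. Draw messages $m_1,\dots,m_B$ of user one and $w,w'$ of user two, independently and uniformly. To the pair $(m_i,w)$ attach the guessing states
$$\big(\{\underline x_{m_j}(t):j\ne i\},\ \underline y_{w'}(t)\big).$$
Take $\mathcal G$ to be the event that the $m_i$ are distinct and $w=w'$. Then (10) gives
$$P_e\ge\frac{1-B^2/M_1}{BM_2}.$$
So $P_e\to0$ and $M_1\to\infty$ force $M_2\to\infty$. Consequently, every code sequence that achieves a nonzero rate pair has $M_2\to\infty$.

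*The forest attack.* Fix a test $c$ and a challenge $a\in\{0,1\}^n$. For each slot $j$, draw a message $m_j$ of user one and messages $w_{j,l}$, $l\in[kD_{c,j}]$, of user two, all independently and uniformly. This gives $B$ pairs $(m_i,w_{i,l})$, which are distinct with probability at least $1-B^2/M_2$.

To the pair with index $(i,l)$ attach the following forest state at time $t$. It has test $c$, bit $a(t)$ and open slot $i$. Its centres are $\underline x_{m_j}(t)$ for $j\ne i$, and its leaf sets are
$$Y_j=\{\underline y_{w_{j,l'}}(t):(j,l')\ne(i,l)\}.$$
Each state sequence is independent of its own pair, and all $B$ outputs coincide. The total excess cost is zero for $i\le2$. For $i=r+2$, it is score $r$ of test $c$ on the contents of $\underline x_{m_0},\underline x_{m_1},\underline x_{m_2}$.

First take $c=1$ and discard the $k$ pairs of slot 3. Only the first score of (T1) can be nonzero, so the remaining $B-k$ state sequences are feasible. For $L<B-k$, (10) gives
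$$P_e\ge\frac{1-B^2/M_2}{B-k}.$$
Hence $L_{\min}(\mathcal A_N)\ge k(D-1)$ for every $N$.

Now let $T<\infty$. Apply Proposition 7 to the content of a uniformly random codeword of user one, and use the resulting test and challenge. With probability at least $\epsilon_0$, no score is positive, so all $B$ state sequences are feasible. For $L<B$, (10) gives
$$P_e\ge\frac{\epsilon_0-B^2/M_2}{B}.$$
Hence $L_{\min}(\mathcal A_N)\ge kD$, and $\varepsilon_L(\mathcal A_N)\ge\epsilon_0/B$ for $L<kD$. This completes the proofs of Theorems 1 and 2. ∎

**Remark 10.** The exact budget matters. Suppose that it is raised to $\Lambda+\delta$ with $\delta>0$. Split $[0,n]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta n$. For any code, $|E_0|$ and $|E_1|$ fall in the same interval with probability at least $1/\lceil1/\delta\rceil$. Both scores of (T2) are then at most $\delta n$, so the forest attack is feasible. The smallest list size thus becomes $kD$ for every $N$.

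### G. Proofs of the corollaries

Choose $\mathsf M$ with an undecidable halting set. This set and its complement are both infinite, and the complement is not recursively enumerable.

*Proof of Corollary 3.* Take $k=1$ and $L=D-1$. Part 1 follows from Theorem 1, since the cost function of $\mathcal A_N$ is computable from $N$.

For part 2, substitute $g=g_0+\theta g_1$ and $(R_1,R_2)=(1,1)$ into a putative formula. By Wilkie's theorem, its truth value is constant for all sufficiently small $\theta>0$. By Theorem 1, it changes infinitely often along $\theta=2^{-N}$, a contradiction.

For part 3, such a bound and Theorem 2 would give a computable upper bound on $T(N)$ whenever $T(N)$ is finite. This would decide halting. ∎

*Proof of Corollary 4.* Let $\delta_0=1/(D-1)$ and fix any $k$. Every halting $N$ has $\overline L(\mathcal A_N)\ge kD$. Since halting is undecidable, some non-halting $N$ satisfies this inequality too, and for it $\overline L\ge(1+\delta_0)L_{\min}$.

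Similarly, every non-halting $N$ has $\underline L(\mathcal A_N)\le k(D-1)$. So some halting $N$ does too, and for it $L_{\min}\ge(1+\delta_0)\underline L$. In both cases $L_{\min}\ge k(D-1)$, and $k$ is arbitrary. ∎

## X. Open questions and future directions

- Our construction uses the second sender to distinguish the slots and the tests. Does a similar obstruction occur for one sender and one state constraint?
- The constant $\delta_0$ is small. Can the smallest list size be approximated within some constant factor?
- What is the least $L$ for which triviality of $\mathcal C_L$ is undecidable? Our value depends on the size of a universal machine, and the proof says nothing about unique decoding.
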